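\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Counts Estimated Through a Rounded Average: A Short Derivation of the
Generating Function, Mean and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Counts are often reported only through a rounded average. If a total $Y$ over $n$ days is published as a daily average rounded to the nearest integer, a reader recovers $U=n[Y/n]$ in place of $Y$. Rivera, Cort\'es-Cubero, Almod\'ovar-Rivera and Rolke expressed the probability generating function, mean and variance of $U$ as sums over the $n$th roots of unity, and Janson later gave a shorter derivation in terms of characteristic functions. Both start from the distribution of $U$ and reach the variance by differentiating a transform twice, with separate calculations for even and odd $n$. We give a simpler proof, in which each formula is the expectation of a finite identity for the remainder of $Y+\lfloor n/2\rfloor$ modulo $n$. The generating function comes from one geometric sum, and the mean and variance from two first differences. As applications, we correct the variance formulas stated by Rivera et al.\ for Poisson and binomial counts.

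\section{Introduction}\label{sec:intro}
Most published figures have been rounded. A health department, for instance, may announce deaths per day as a whole number and withhold the total. For continuous measurements the consequences have long been studied. \citet{sheppard} proposed the classical corrections to the moments, \citet{tricker} worked out exact series for the first two moments, and \citet{janson06} treated the characteristic function and moments of all orders. The distribution of the rounding error was examined by \citet{sripad}, and \citet{plaue} recently bounded the error left by Sheppard's corrections.

Our subject is the discrete problem. Let $Y$ take values in $\{0,1,2,\ldots\}$, let $n\ge1$ be an integer, and write $[x]=\lfloor x+\frac12\rfloor$, so that ties are rounded up. The total reconstructed from the rounded average is
\[
U=n\Bigl[\frac{Y}{n}\Bigr].
\]
\citet{rivera} studied this proxy in connection with excess deaths after Hurricane Maria. Their Theorem 1 gives the probability generating function (pgf) of $U$ in terms of that of $Y$, and their Theorem 2 gives $\E(U)$ and $\Var(U)$. They regroup the series for the pgf by a discrete Fourier transform and then differentiate twice. The closest other work, and the simplest earlier proof we know, is \citet[Theorems 3.1, 5.1 and 6.1]{janson25}. Janson obtains the characteristic function with the help of an independent uniform variable, and he too finds the moments by differentiation.

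In this paper we prove both theorems of Rivera et al.\ without computing the distribution of $U$ and without differentiating its pgf. The idea is to keep the value of $Y$ fixed until the last step. What has to be proved is then a statement about a single integer between $0$ and $n-1$, and it can be checked directly.

Section \ref{sec:U} states the two theorems and the identities behind them. Section \ref{sec:app} applies them to Poisson and binomial counts. In Section \ref{sec:disc} we compare the argument with the earlier ones. All proofs are in the Appendix, and none of them relies on a cited result.

\section{Properties of the Proxy $U$}\label{sec:U}
We keep the notation of \citet{rivera}. The pgf of $Y$ is $G_Y(s)=\E(s^Y)$, for complex $s$ with $|s|\le1$. If $\E(Y)<\infty$, then $G_Y'(s)=\E(Ys^{Y-1})$ on the same closed disc. Put $\omega^x=\exp(2\pi i x/n)$ for real $x$, and
\[
r=\begin{cases}1,& n\text{ even},\\ 1/2,& n\text{ odd},\end{cases}
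\qquad
a(j)=\begin{cases}(-1)^j,& n\text{ even},\\ (-1)^j\omega^{j/2},& n\text{ odd}.\end{cases}
\]
These two cases only record a shift by $\lfloor n/2\rfloor$. After the following lemma, parity plays no part in the proofs.

\begin{lemma}\label{lem:R}
Let $c=\lfloor n/2\rfloor$, and let $R\in\{0,\ldots,n-1\}$ be the remainder of $Y+c$ on division by $n$. Then
\[
U=Y+c-R,\qquad c=\frac n2+r-1,\qquad \omega^{-jR}=a(j)\,\omega^{-jY}\quad(0\le j\le n-1).
\]
\end{lemma}

Thus $s^U$ differs from $s^Y$ by a factor that depends only on $R$. Writing this factor in terms of the numbers $\omega^{-jR}$ gives the pgf.

\begin{theorem}[\citealp{rivera}]\label{thm:pgf}
For every random variable $Y$ with values in $\{0,1,2,\ldots\}$ and every complex $s$ with $|s|\le1$,
\begin{equation}\label{eq:pgf}
G_U(s)=\frac{s^n-1}{n\,s^{n/2-r}}\sum_{j=0}^{n-1}a(j)\frac{G_Y(s/\omega^j)}{s-\omega^j}.
\end{equation}
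Where $s=0$ or $s^n=1$, the right side is read as its limit within the disc.
\end{theorem}

For the mean and variance we need the same kind of expression for the centered remainder and for its square.

\begin{lemma}\label{lem:TW}
For $k=0,\ldots,n-1$ define
\[
T(k)=\sum_{j=1}^{n-1}\frac{\omega^{-jk}}{1-\omega^j},\qquad
W(k)=-\sum_{j=1}^{n-1}\frac{(1+\omega^j)\,\omega^{-jk}}{(1-\omega^j)^2}.
\]
Then
\[
T(k)=\frac{n-1}{2}-k\qquad\text{and}\qquad T(k)^2=\frac{n^2-1}{12}+W(k).
\]
\end{lemma}

These evaluations are classical. The first is a form of Eisenstein's cotangent identity of 1844 \citep[see][]{williams}. Both, like the partial fraction identity (\ref{eq:geo}) used for Theorem \ref{thm:pgf}, concern generalized Dedekind sums in the sense of \citet{gessel}. Handling a discrete sawtooth and its square by first differences is also a known device; see \citet[Chapter 10]{puckette}.

\begin{theorem}[\citealp{rivera}]\label{thm:mom}
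Let $Y$ take values in $\{0,1,2,\ldots\}$, and put
\[
S=\sum_{j=1}^{n-1}a(j)\frac{G_Y(\omega^{-j})}{1-\omega^j}.
\]
Then
\begin{equation}\label{eq:mean}
\E(U)=\E(Y)+\frac12(2r-1)+S.
\end{equation}
If $\E(Y)<\infty$, so that the variances are defined, then also
\begin{equation}\label{eq:var}
\begin{split}
\Var(U)={}&\Var(Y)+\frac{n^2-1}{12}-\bigl(2\E(Y)-1\bigr)S-S^2\\
&+2\sum_{j=1}^{n-1}a(j)\left(\frac{G_Y'(\omega^{-j})}{\omega^j(1-\omega^j)}
-\frac{G_Y(\omega^{-j})}{(1-\omega^j)^2}\right).
\end{split}
\end{equation}
In each formula the two sides may both be $+\infty$.
\end{theorem}

The proof also explains the terms of (\ref{eq:var}). The formula is $\Var(U)=\Var(Y)+V+2C$, where
\begin{align}
V&=\Var(U-Y)=\frac{n^2-1}{12}-S^2-\sum_{j=1}^{n-1}a(j)\frac{(1+\omega^j)\,G_Y(\omega^{-j})}{(1-\omega^j)^2},\label{eq:V}\\
C&=\Cov(Y,U-Y)=\sum_{j=1}^{n-1}a(j)\frac{\omega^{-j}G_Y'(\omega^{-j})-\E(Y)\,G_Y(\omega^{-j})}{1-\omega^j}.\label{eq:C}
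\end{align}
Splitting the variance in this way is standard for continuous variables, where the rounding error and its square have infinite Fourier series \citep[see][Section 5]{plaue}. Lemma \ref{lem:TW} takes the place of those series.

\section{Applications}\label{sec:app}
For Poisson and binomial counts the denominator in (\ref{eq:C}) cancels. The resulting variances differ from those in Corollaries 1 and 2 of \citet{rivera}. The discrepancies arise when their Theorem 2 is specialized, and they do not affect that theorem.

\subsection{Poisson Case}
\begin{corollary}\label{cor:poi}
Let $Y\sim\mathrm{Poisson}(\theta)$, and evaluate $V$ with $G_Y(s)=e^{\theta(s-1)}$. Then
\[
\Var(U)=\theta+V+2\theta\sum_{j=1}^{n-1}a(j)\,\omega^{-j}e^{\theta(\omega^{-j}-1)}.
\]
\end{corollary}
The last term is absent from Corollary 1 of \citet{rivera}. For $n=2$ we get
\[
\Var(U)=\theta+\frac14-\frac{e^{-4\theta}}{4}+2\theta e^{-2\theta},
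\]
which is $4\theta+O(\theta^2)$ as $\theta\to0$. This agrees with $P(U=2)=\theta+O(\theta^2)$. Without the last term the result would be $2\theta+O(\theta^2)$.

\subsection{Binomial Case}
\begin{corollary}\label{cor:bin}
Let $Y\sim\mathrm{Binomial}(N,\phi)$ with $N\ge1$, put $q=1-\phi$, and evaluate $V$ with $G_Y(s)=(q+\phi s)^N$. Then
\[
\Var(U)=N\phi q+V+2N\phi q\sum_{j=1}^{n-1}a(j)\,\omega^{-j}(q+\phi\,\omega^{-j})^{N-1}.
\]
\end{corollary}
In Corollary 2 of \citet{rivera}, where $N=mn$, the final sum of (\ref{eq:var}) appears with the opposite sign and without the factor $\omega^j$ in its first denominator. For $n=2$ and $\phi=0$ that expression equals $-1$, although $U$ is then constant.

\section{Discussion}\label{sec:disc}
We have derived the pgf, mean and variance of $U$ from one division with remainder. The complete argument occupies Sections \ref{app:R}--\ref{app:mom}. The two theorems and the finite identities were known; what is offered here is the direct passage from the identities to the theorems.

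For Theorem \ref{thm:pgf}, \citet{rivera} find the probabilities of $U$, split two infinite series into blocks, invert a discrete Fourier transform and resum, once for each parity of $n$. \citet{janson25} subtracts an independent uniform variable, relates the probabilities of the difference to those of the rounded variable, extracts a residue class from the series for its characteristic function, and inserts the transform of the uniform variable. His proof is already short, and ours uses the same orthogonality of roots of unity. With $Y$ held fixed, however, the auxiliary variable, the probabilities and the infinite series are no longer needed. What remains is the single line (\ref{eq:geo}).

The saving is larger for Theorem \ref{thm:mom}. Rivera et al.\ remove the singularity of (\ref{eq:pgf}) at $s=1$ and expand two derivatives of the result. Janson needs the first and second derivatives of the uniform transform, at zero and at the other frequencies, for even and for odd $n$. These are the eight evaluations (5.11)--(5.14) and (6.8)--(6.11) of his paper. They yield the first two moments, from which the variance must still be assembled. Here they are replaced by the two differences (\ref{eq:dT}) and (\ref{eq:dW}). The variance comes out in the stated form, and Theorem \ref{thm:pgf} is not used.

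The shorter argument covers Janson's setting as well. For any integer $c$ with $0\le c<n$, it applies to $U=n\lfloor(Y+c)/n\rfloor$ once we set $r=c+1-n/2$ and $a(j)=\omega^{-jc}$. This includes rounding down and rounding up. It also applies when $Y$ takes negative integer values, provided that $|s|=1$ in Theorem \ref{thm:pgf} and $\E|Y|<\infty$ in Theorem \ref{thm:mom}.

\appendix
\section{Proofs}
We use the elementary fact that, for an integer $m$,
\begin{equation}\label{eq:orth}
\sum_{j=0}^{n-1}\omega^{jm}=\begin{cases}n,& n\mid m,\\ 0,&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Proof of Lemma \ref{lem:R}}\label{app:R}
\begin{proof}
By definition, $U$ is the largest multiple of $n$ not exceeding $Y+n/2$. Since $Y$ is an integer, it is also the largest one not exceeding $Y+c$, so $U=Y+c-R$. The equality $c=n/2+r-1$ restates the definition of $r$. It gives $\omega^{-jc}=(-1)^j\omega^{j(1-r)}=a(j)$, and the last claim follows from $R\equiv Y+c\pmod n$.
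\end{proof}

\subsection{Proof of Theorem \ref{thm:pgf}}
\begin{proof}
Let $s\ne0$ and $s^n\ne1$. Expanding each quotient as a geometric sum and using (\ref{eq:orth}),
\begin{equation}\label{eq:geo}
\sum_{j=0}^{n-1}\omega^{-jR}\,\frac{s^n-1}{s-\omega^j}
=\sum_{k=0}^{n-1}s^{n-1-k}\sum_{j=0}^{n-1}\omega^{j(k-R)}
=n\,s^{n-1-R}.
\end{equation}
Multiply by $s^Y/(n\,s^{n-1-c})$. By Lemma \ref{lem:R} the result is
\[
\frac{s^n-1}{n\,s^{n/2-r}}\sum_{j=0}^{n-1}a(j)\frac{(s/\omega^j)^Y}{s-\omega^j}=s^U,
\]
and its expectation is (\ref{eq:pgf}). The excluded points follow from the continuity of $G_U$ on the closed disc.
\end{proof}

\subsection{Proof of Lemma \ref{lem:TW}}
\begin{proof}
Taking a difference in $k$ cancels one factor $1-\omega^j$, because $\omega^{-jk}-\omega^{-j(k-1)}=(1-\omega^j)\,\omega^{-jk}$. Hence, for $1\le k\le n-1$,
\begin{align}
T(k)-T(k-1)&=\sum_{j=1}^{n-1}\omega^{-jk}=-1,\label{eq:dT}\\
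W(k)-W(k-1)&=-\bigl(T(k)+T(k-1)\bigr)=T(k)^2-T(k-1)^2,\label{eq:dW}
\end{align}
where the last equality uses (\ref{eq:dT}). So $T(k)+k$ and $T(k)^2-W(k)$ are constant on $\{0,\ldots,n-1\}$. By (\ref{eq:orth}), $T$ and $W$ average to zero over this set. The first constant is therefore the average of $k$, which is $(n-1)/2$. The second is the average of $T(k)^2=\bigl(k-\frac{n-1}{2}\bigr)^2$, which is the variance $(n^2-1)/12$ of the discrete uniform distribution.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}\label{app:mom}
\begin{proof}
Write $T=T(R)$ and $W=W(R)$; these random variables are real and bounded. By Lemmas \ref{lem:R} and \ref{lem:TW},
\[
U=Y+r-\frac12+T,\qquad T^2=\frac{n^2-1}{12}+W.
\]
Lemma \ref{lem:R} also gives $\E(\omega^{-jR})=a(j)G_Y(\omega^{-j})$. Thus $\E(T)=S$, which proves (\ref{eq:mean}).

Now let $\E(Y)<\infty$. Then $\Var(U)=\Var(Y)+\Var(T)+2\Cov(Y,T)$, with the last two terms finite. That is,
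\begin{equation}\label{eq:split}
\Var(U)=\Var(Y)+\Bigl(\frac{n^2-1}{12}+\E(W)-S^2\Bigr)+2\bigl(\E(YT)-\E(Y)S\bigr).
\end{equation}
Since $-(1+\omega^j)=(1-\omega^j)-2$ and $\E(Y\omega^{-jR})=a(j)\,\omega^{-j}G_Y'(\omega^{-j})$, the definitions of $W$ and $T$ give
\[
\E(W)=S-2\sum_{j=1}^{n-1}a(j)\frac{G_Y(\omega^{-j})}{(1-\omega^j)^2},\qquad
\E(YT)=\sum_{j=1}^{n-1}a(j)\frac{G_Y'(\omega^{-j})}{\omega^j(1-\omega^j)}.
\]
With these values, (\ref{eq:split}) is (\ref{eq:var}).
\end{proof}

\subsection{Proof of Corollaries \ref{cor:poi} and \ref{cor:bin}}
\begin{proof}
The two bracketed expressions in (\ref{eq:split}) are (\ref{eq:V}) and (\ref{eq:C}), so only $C$ has to be evaluated. We have
\[
zG_Y'(z)-\E(Y)G_Y(z)=
\begin{cases}
(z-1)\,\theta e^{\theta(z-1)},& Y\sim\mathrm{Poisson}(\theta),\\
(z-1)\,N\phi q\,(q+\phi z)^{N-1},& Y\sim\mathrm{Binomial}(N,\phi).
\end{cases}
\]
Insert this in (\ref{eq:C}) with $z=\omega^{-j}$, and use $(\omega^{-j}-1)/(1-\omega^j)=\omega^{-j}$.
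\end{proof}

\begin{thebibliography}{99}

\bibitem[Gessel(1997)]{gessel}
Gessel, I. M. (1997). Generating functions and generalized Dedekind sums. \emph{Electronic Journal of Combinatorics}, 4(2), R11.

\bibitem[Janson(2006)]{janson06}
Janson, S. (2006). Rounding of continuous random variables and oscillatory asymptotics. \emph{Annals of Probability}, 34(5), 1807--1826.

\bibitem[Janson(2025)]{janson25}
Janson, S. (2025). Rounding of discrete variables. arXiv:2504.06601.

\bibitem[Plaue and Gutzeit(2026)]{plaue}
Plaue, M. and Gutzeit, M. (2026). Some explicit non-asymptotic error bounds for Sheppard's corrections to the mean and variance. arXiv:2612.12961.

\bibitem[Puckette(2007)]{puckette}
Puckette, M. (2007). \emph{The Theory and Technique of Electronic Music}. World Scientific.

\bibitem[Rivera et~al.(2021)]{rivera}
Rivera, R., Cort\'es-Cubero, A., Almod\'ovar-Rivera, I. and Rolke, W. (2021). Estimating counts through an average rounded to the nearest non-negative integer and its theoretical \& practical effects. arXiv:2107.01618. Statement numbers refer to the version with this title.

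\bibitem[Sheppard(1898)]{sheppard}
Sheppard, W. F. (1898). On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale. \emph{Proceedings of the London Mathematical Society}, 29, 353--380.

\bibitem[Sripad and Snyder(1977)]{sripad}
Sripad, A. B. and Snyder, D. L. (1977). A necessary and sufficient condition for quantization errors to be uniform and white. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 25(5), 442--448.

\bibitem[Tricker(1984)]{tricker}
Tricker, A. R. (1984). Effects of rounding on the moments of a probability distribution. \emph{The Statistician}, 33(4), 381--390.

\bibitem[Williams and Zhang(1994)]{williams}
Williams, K. S. and Zhang, N.-Y. (1994). Evaluation of two trigonometric sums. \emph{Mathematica Slovaca}, 44(5), 575--583.

\end{thebibliography}

\end{document}
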